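\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\dR}{\delta_{\mathbb R}}
\newcommand{\dC}{\delta_{\mathbb C}}
\newcommand{\dH}{\delta_{\mathrm H}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Sharp Isometry Constants for Multistatic Interferometric Imaging of Extended Targets}
\author{Claude}
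\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine the restricted isometry constant (RIC) of the lifted forward map of multistatic interferometric radar. Yonel, Son and Yazici stated an upper bound on this constant over real rank-1 matrices. We show that their bound fails for every aperture, and we replace it by two-sided estimates whose upper halves hold over Hermitian matrices of any rank. The governing parameter is $\eps\asymp\lambda_cL/\Delta^2$, where $\lambda_c$ is the wavelength, $L$ the side of the scene and $\Delta$ the pixel spacing. For $K$ pixels, a dense array and a fixed fractional bandwidth, the RIC equals $\eps K^{o(1)}$ if the aperture avoids the forward scattering direction. Otherwise it is asymptotic to an explicit multiple of $\sqrt\eps$. The resolution limit of the isometry is therefore the Fresnel length $\sqrt{\lambda_cL}$, up to a factor $K^{o(1)}$. Our upper bounds also cover narrow bands, and they lower the number of receivers needed for a fixed scene from $\lambda_c^{-3/4}$ to an arbitrarily small power of $\lambda_c^{-1}$. We deduce exact recovery of complex scenes by Generalized Wirtinger Flow.
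\end{abstract}

\section{Introduction}
\subsection{Motivation and Objective}

In this paper, we ask how finely a scene can be sampled if the cross-correlations of its scattered field are to preserve the geometry of the lifted unknown. The correlations are linear in the outer product of the reflectivity vector with itself. When this linear map is close to an isometry, the scene can be recovered by \emph{Generalized Wirtinger Flow} (GWF) \cite{gwf}, an extension of Wirtinger Flow \cite{wf}.

Yonel, Son and Yazici \cite{ysy} posed this question for one transmitter and $N$ receivers on an arc of aperture $A$ at elevation $\phi$. Their main theorem states that the restricted isometry constant (RIC) over real, rank-1, positive semi-definite (PSD) matrices obeys
\begin{equation}\label{eq:old}
\delta\le\frac{2\pi}{A}\,\frac{2\lambda_c\sqrt{L\Delta_{res}}}{\Delta^2(\cos\phi)^{3/2}}
+\mathcal O\!\left(\frac{K}{(N/A)^2}\lambda_c^{-3/2}\right),
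\end{equation}
where $\Delta_{res}$ is the range resolution. The first term of \eqref{eq:old} cannot be lowered, because it is already smaller than the true constant for large scenes. Our objective is to find the true constant in the same model. We obtain three outcomes.

First, we prove upper and lower bounds that agree for dense arrays at any fixed fractional bandwidth. For $A\ge\pi$ we identify the leading constant, and for $A<\pi$ the bounds differ by a factor $K^{o(1)}$.

Second, we remove the restriction to real rank-1 matrices. The upper bounds hold for all Hermitian matrices, with no dependence on the rank.

Third, we improve the dependence on the number of receivers. For a fixed scene, the second term of \eqref{eq:old} is small only if $N\gg\lambda_c^{-3/4}$. Ours tends to zero as soon as $N\ge\lambda_c^{-\gamma}$ for some $\gamma>0$.

\subsection{Related Work and Advantages of Our Analysis}
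\subsubsection{Imaging from Correlations}
Chai, Moscoso and Papanicolaou \cite{chai} obtained a high frequency rank-1 isometry for array imaging, asymptotically in the number of receivers. Mason and Yazici \cite{mason} estimated an RIC for passive synthetic aperture radar. Demanet and Jugnon \cite{dj} proved stable convex recovery in terms of the spectral gap of the graph of correlated pairs. That graph is disconnected here, since different frequencies are never correlated. For the multistatic model, we know of no estimate of the RIC later than \eqref{eq:old}, and of no lower bound.

\subsubsection{Rank-1 Measurements}
A small number of rank-1 measurements is known not to give an $\ell_2$ restricted isometry \cite{phaselift,ccg}. This has motivated guarantees under weaker conditions, such as \cite{mcrae}. Corollary~\ref{cor:samp} applies the same observation to cross-correlations. The lower bounds in our main theorem have a different origin, and they persist with infinitely many measurements.

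\subsubsection{Lattice Point Counting}
Our upper bound requires counting pairs of lattice points at which $|h|+h_1$ takes nearly equal values. We use the idea of iterating Poisson summation between a counting problem and its dual, which is due to Robert and Sargos \cite{rs} and Huang \cite{huang}. Huang's theorem treats smooth surfaces with non-vanishing curvature, with the same loss $\exp(C\sqrt{\log K})$ that appears below. Our function degenerates along the forward scattering direction, so we carry out the iteration directly. The mean value inequalities we use are variants of Gallagher's lemma \cite{gallagher}.

\subsection{Organization of the Paper}
Section~\ref{sec:model} fixes the model. Section~\ref{sec:main} states the main theorem and derives its consequences for resolution and sample complexity. Section~\ref{sec:num} works out an example, and Section~\ref{sec:conc} lists what remains open. The longer proofs are in the appendices.

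\section{Signal Model}\label{sec:model}
\subsection{Received Data Model}
We adopt the far-field Born model and the geometry of \cite{ysy}.

\begin{assumption}\label{as:geo}
The scene is a square of side $L=n\Delta$ with $K=n^2\ge4$ pixels, indexed by $k\in\{0,\dots,n-1\}^2$. The transmitter has azimuth $0$. The $N\ge2$ receivers have azimuths $\theta_i=Ai/N$, $0\le i<N$, where $A\in(0,2\pi]$. All antennas have elevation $\phi\in[0,\pi/2)$.
\end{assumption}

The frequencies are $\omega_m=\omega_c-B/2+(m-1)B/M$ for $1\le m\le M$, and their mean is $\omega_c'=\omega_c-B/(2M)$. With $c_0$ the wave speed, put $\lambda_m=2\pi c_0/\omega_m$, $\lambda_c=2\pi c_0/\omega_c'$ and $\Delta_{res}=\pi c_0/B$. We use the dimensionless quantities
\[
(\kappa_m,\ \kappa,\ w)=\frac{\Delta\cos\phi}{c_0}\,(\omega_m,\ \omega_c',\ B).
\]
Up to a known factor, receiver $i$ records $(\bL_i^m)^H\brho$ at frequency $\omega_m$, where $\brho\in\mathbb C^K$ is the reflectivity and
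\[
\bL_i^m=\big[\ee^{\ii\kappa_mv(\theta_i)\cdot k}\big]_k,\qquad v(\theta)=(1+\cos\theta,\ \sin\theta).
\]
The \emph{forward scattering direction} is $\theta=\pi$, where $v$ vanishes.

\subsection{Correlated Measurements}
The normalized cross-correlations are $\mathbf d=\cF(\brho\brho^H)$, where
\[
\cF(X)=\Big(M\tbinom N2\Big)^{-1/2}\Big[(\bL_i^m)^HX\,\bL_j^m\Big]_{i<j,\ 1\le m\le M}.
\]
This is the normalization used in Lemma~1 and in the proof of Theorem~1 of \cite{ysy}. We regard $\cF$ as a real-linear map on Hermitian matrices and write $\cF^*$ for its adjoint.

\section{Sharp Isometry Bounds for Multistatic Imaging}\label{sec:main}

In this section, we express the following constants in terms of the imaging parameters.

\begin{definition}
Let $\dH$ be the least $\delta$ such that
\[
(1-\delta)\|X\|_F^2\le\|\cF(X)\|_2^2\le(1+\delta)\|X\|_F^2
\]
for all Hermitian $X$. Let $\dC$ and $\dR$ be the least such $\delta$ over $X=\brho\brho^H$ with $\brho\in\mathbb C^K$ and $\brho\in\mathbb R^K$, respectively.
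\end{definition}

Thus $\dR\le\dC\le\dH$. All results below are under Assumption~\ref{as:geo} and the next assumption, whose second part is the sampling rate proposed in \cite{ysy}.

\begin{assumption}\label{as:freq}
$0<B\le\omega_c'$ and $M\ge5.8\,L/\Delta_{res}$.
\end{assumption}

It follows that $w\le\kappa$, $\kappa_m\in[\kappa/2,3\kappa/2]$ and $M\ge1.8\,nw$. Define
\[
\eps=\frac n\kappa=\frac{\lambda_cL}{2\pi\Delta^2\cos\phi},\qquad
\beta=\frac nw=\frac{\Delta_{res}L}{\pi\Delta^2\cos\phi},\qquad
\Lambda=\exp\big(C_0\sqrt{\log2n}\big),
\]
where $C_0$ is a sufficiently large absolute constant. Note that $\eps\le\beta$, $\Lambda=K^{o(1)}$ and $nw=\pi L\cos\phi/\Delta_{res}$. The effect of a finite array is measured by
\begin{equation}\label{eq:EN}
E_N=\begin{cases}K/N,& N\ge A\kappa n,\\[2pt] K\,N^{-2^{-q-3}},& (\kappa n)^{1/q}\le N<A\kappa n,\end{cases}
\end{equation}
where $q$ is any fixed positive integer. The threshold $A\kappa n$ has the order of the angular Nyquist rate \cite{bucci}.

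Constants implied by $\lesssim$, $\asymp$ and $\mathcal O$, and those called $C$ or $c$, depend only on $A$, and on $q$ in the second case of \eqref{eq:EN}. We write $\av{\cdot}$ for the average over $m$ and $\|\cdot\|$ for the Euclidean or spectral norm.

Let $\Gamma=\{h\in\mathbb Z^2:0<|h|_\infty<n\}$ and
\[
g_m(h)=\frac1A\int_0^A\ee^{\ii\kappa_mv(\theta)\cdot h}\,d\theta,\qquad
s_m(\xi)=\sum_{h\in\Gamma}g_m(h)\ee^{\ii\xi\cdot h}\in\mathbb R .
\]
Our first lemma reduces all three constants to a mean and a variance over the band, namely
\[
\bar H=\big[\av{g_m(k-k')}\big]_{k,k'}-I,\qquad V=\sup_{\xi\in\mathbb R^2}\av{s_m(\xi)^2}.
\]

\begin{lemma}\label{lem:red}
If $E_N\le1$, then $\dC$ and $\dH$ both equal $2\|\bar H\|+\mathcal O(V+E_N)$, and $\dR=2\|\re\bar H\|+\mathcal O(V+E_N)$, where the real part is taken entrywise.
\end{lemma}
\begin{proof}See Appendix~\ref{app:red}.\end{proof}

\subsection{GWF Framework}
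Let $\sigma_0$ be the largest eigenvalue of $\cF^*(\mathbf d)$, with unit eigenvector $u_0$. GWF \cite{gwf} with a constant step size is the iteration
\[
\brho_0=\sqrt{\sigma_0}\,u_0,\qquad
\brho_{l+1}=\brho_l-\frac1{2\sigma_0}\cF^*\big(\cF(\brho_l\brho_l^H)-\mathbf d\big)\brho_l .
\]
Once $\dH$ is controlled, convergence follows from a routine version of the arguments of \cite{wf,gwf}. We include it for completeness.

\begin{lemma}\label{lem:gwf}
For any linear map $\cF$ with $\dH\le1/10$ and any nonzero $\brho\in\mathbb C^K$,
\[
\min_{\alpha\in\mathbb R}\|\brho_l-\ee^{\ii\alpha}\brho\|\le\tfrac18(0.85)^l\|\brho\|.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:gwf}.\end{proof}

\subsection{Asymptotic Result}
We first let the center frequency grow while the scene and the bandwidth stay fixed. In this limit \eqref{eq:old} would give decay of order $\lambda_c$. When the aperture contains the forward direction, the true order is $\lambda_c^{1/2}$.

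\begin{proposition}[High Frequency Limit]\label{prop:asym}
Let $A\ge\pi$. Fix $n$, $w$ and $M$ with $n\ge C$ and $nw\ge C$, and let $\kappa\to\infty$ with $N\ge A\kappa n$. Then each $\delta\in\{\dR,\dC,\dH\}$ satisfies
\[
\limsup_{\kappa\to\infty}\frac{\delta}{\sqrt{\eps(1+\beta)}}\asymp1 .
\]
\end{proposition}
\begin{proof}See Appendix~\ref{app:asym}.\end{proof}

\subsection{Non-asymptotic Result}
By stationary phase, $g_m(h)$ oscillates in $\kappa_m$ at the rates $\tau(h)$ and $-\tau(-h)$, where
\[
\tau(h)=|h|+h_1 .
\]
The variance $V$ is small if these rates seldom cluster. For $a:\mathbb Z^2\to\mathbb C$ and $\ell>0$, we measure clustering by the norm
\[
\|a\|_{[\ell]}^2=\sum_{j\in\mathbb Z}\Big(\sum_{h:\ j\ell\le\tau(h)<(j+1)\ell}|a(h)|\Big)^2 .
\]

\begin{lemma}\label{lem:count}
For $R\ge1$ and $\ell>0$, with absolute constants,
\[
\big\||h|^{-1/2}\mathbf 1_{0<|h|\le R}\big\|_{[\ell]}^2\lesssim R\,(1+\ell R)\exp\big(C\sqrt{\log2R}\big).
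\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:count}.\end{proof}

On the negative $h_1$-axis we have $\tau=0$, so these terms survive the average over frequency. They produce the main term. Let $\vartheta=0$, $\tfrac12$ or $1$ according as $A<\pi$, $A=\pi$ or $A>\pi$. Let $\mu_{\mathbb R}$ and $\mu_{\mathbb C}$ be the norms of the operators on $L^2[0,1]$ with kernels
\[
|x-y|^{-1/2}\qquad\text{and}\qquad\big(1+\ii\sgn(x-y)\big)|x-y|^{-1/2}.
\]
Testing on a constant function and applying Schur's test give $8/3\le\mu_{\mathbb R}\le2\sqrt2$ and $8/3\le\mu_{\mathbb C}\le4$.

\begin{theorem}[Sharp RIC of the Lifted Forward Map]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] Suppose $\eps\le1$ and $E_N\le1$. For $(\delta,\mu)$ equal to $(\dR,\mu_{\mathbb R})$, $(\dC,\mu_{\mathbb C})$ or $(\dH,\mu_{\mathbb C})$,
\begin{equation}\label{eq:main}
\delta=\frac{\sqrt2\,\vartheta\mu}{A}\,\frac{\av{\sqrt{\lambda_mL}}}{\Delta\sqrt{\cos\phi}}
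+\mathcal O\Big(\sqrt{\eps/n}+\sqrt{\eps\beta}+\Lambda\eps(1+\beta)+E_N\Big).
\end{equation}
The main term has order $\vartheta\sqrt\eps$.
\item[(b)] If in addition $A<\pi$, then
\[
\dH\lesssim\Lambda\eps(1+\beta)+\sqrt\eps/w+E_N .
\]
\item[(c)] Suppose $n\ge C$, $nw\ge C$ and $N\ge C\kappa n$. Then, for every value of $\eps$,
\[
\dR\gtrsim\eps+\vartheta\sqrt\eps .
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

\begin{remark}
Fix $B/\omega_c'$, and let $n\ge C$, $\eps\le1$ and $N\ge C\kappa n$, with constants now also depending on $B/\omega_c'$. Then $\beta\asymp\eps$ and $E_N\lesssim\eps$. For $A<\pi$ the theorem reads
\[
\eps\lesssim\dR\le\dH\lesssim\Lambda\eps .
\]
For $A\ge\pi$, the main term of \eqref{eq:main} has relative error $\mathcal O(n^{-1/2}+\Lambda\sqrt\eps)$. For narrow bands, Proposition~\ref{prop:asym} shows that the term $\sqrt{\eps\beta}$ in \eqref{eq:main} cannot be dropped.
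\end{remark}

\begin{remark}
The first term of \eqref{eq:old} equals $(8\pi^{5/2}/A)\,\eps/\sqrt{nw}$, and the second vanishes as $N\to\infty$. Part (c) therefore contradicts \eqref{eq:old} at every aperture once $nw$ is large. The proof in \cite{ysy} bounds $(\int|\hat\rho|^4)^{1/2}$ by $\int|\hat\rho|^2$, which is not valid for scenes with a concentrated spectrum. The reconstructions reported in \cite{ysy} are not in question, since a small RIC is only a sufficient condition for recovery.
\end{remark}

We now translate the theorem into a condition on the pixel spacing.

\begin{corollary}[Resolution Bound]\label{cor:res}
If $N\ge A\kappa n$ and
\begin{equation}\label{eq:res}
\Delta\ge C\,(\lambda_c\Delta_{res})^{1/4}\sqrt{\Lambda L/\cos\phi},
\end{equation}
then $\dH\le1/20$, and GWF recovers every complex scene up to a global phase. Conversely, under the hypotheses of Theorem~\ref{thm:main}(c), $\dR\le1$ forces $\Delta\gtrsim\sqrt{\lambda_cL/\cos\phi}$.
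\end{corollary}
\begin{proof}
Condition \eqref{eq:res} gives $\eps\le\sqrt{\eps\beta}\le1/(C^2\Lambda)$, and $E_N\le\eps/A$. Every term of \eqref{eq:main} is thus small when $C$ is large, and Lemma~\ref{lem:gwf} applies. For the converse, part (c) gives $\eps\lesssim1$.
\end{proof}

At a fixed fractional bandwidth we have $\Delta_{res}\asymp\lambda_c$, so the two conditions agree up to the factor $\sqrt\Lambda$. For narrow bands, \eqref{eq:res} permits super-resolution, $\Delta<\Delta_{res}$, whenever $\Lambda L/\cos\phi\le c\,\Delta_{res}^{3/2}\lambda_c^{-1/2}$.

\begin{corollary}[Sample Complexity]\label{cor:samp}
Let $\cF_S$ consist of $S$ of the correlations $(\bL_i^m)^HX\bL_j^m$, each scaled by $S^{-1/2}$. Then
\[
S\ge\frac{K^2}{16\,(1+\dR(\cF_S))}.
\]
Conversely, suppose $N\ge A\kappa n$ and \eqref{eq:res} holds. If $S\ge CK^2\log K$ correlations are drawn independently and uniformly, then $\dH(\cF_S)\le1/10$ with probability at least $1-1/K$.
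\end{corollary}
\begin{proof}
Take one retained triple $(i,j,m)$. The real or the imaginary part of $\bL_i^m$ is a vector $a$ with $\|a\|^2\ge K/2$. Choose $a'$ from $\bL_j^m$ in the same way, with its sign such that $a\cdot a'\ge0$. The unit bisector $\brho$ of $a$ and $a'$ has $|(\bL_i^m)^H\brho|^2\ge K/4$ and $|(\bL_j^m)^H\brho|^2\ge K/4$. Hence $\|\cF_S(\brho\brho^T)\|^2\ge K^2/(16S)$.

For the converse we use the matrix Chernoff inequality \cite[Theorem 1.1]{tropp}. Consider a sum of independent PSD matrices of dimension $D$ and norm at most $r$, whose mean has extreme eigenvalues $\mu_-\le\mu_+$. For $0<t<1$, its spectrum lies in $[(1-t)\mu_-,(1+t)\mu_+]$ except with probability $2D\exp(-t^2\mu_-/(3r))$. Each sample defines a PSD form of norm at most $K^2/S$ on the real space of Hermitian matrices, and the mean of their sum is $\|\cF(X)\|^2$. Take $D=K^2$, $t=1/25$ and $\mu_\pm\in[0.95,1.05]$.
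\end{proof}

The isometry thus needs $K^2$ correlations, up to a logarithm. In particular, it cannot hold with the $\mathcal O(K^{5/4})$ correlations of \cite[Corollary 2]{ysy}.

\section{Numerical Example}\label{sec:num}
The forward term is already visible at the active radar parameters of \cite{ysy}: $\lambda_c=0.03$ m, $\Delta=2.4$ m, $\Delta_{res}=3$ m and $n=25$. Take $A=2\pi$, $\phi=0$ and any $M\ge64$, and let $N\to\infty$. Then $\kappa=160\pi$, $w=0.8\pi$, and \eqref{eq:old} asserts $\dR\le0.14$.

Let $\brho$ be the normalized indicator of one row of pixels parallel to the first axis. By \eqref{eq:diag} below and the Cauchy--Schwarz inequality, in the limit $\dR\ge(1+\eta)^2-1$, where
\[
\eta=\sum_{j=1}^{24}\Big(1-\frac j{25}\Big)\av{2\cos(\kappa_mj)J_0(\kappa_mj)}.
\]
For $x\ge500$, the function $2\cos(x)J_0(x)$ is within $2x^{-3/2}$ of $(\pi x)^{-1/2}\big(1+\sqrt2\cos(2x-\pi/4)\big)$. Using this approximation, and replacing $\kappa_m$ by $\kappa$ in its amplitude, changes $\eta$ by less than $0.001$. Moreover,
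\[
\big|\av{\ee^{2\ii\kappa_mj}}\big|\le\frac1{0.85\,wj},\qquad
\sum_{j=1}^{24}\frac{1-j/25}{j^{1/2}}>5.21,\qquad
\sum_{j=1}^{24}\frac{1-j/25}{j^{3/2}}<1.88 .
\]
Hence $\eta>(5.21-1.25)/39.74-0.001>0.098$, and $\dR>0.2$.

\section{Conclusion}\label{sec:conc}
We have determined the isometry constant of the multistatic lifted forward map for dense arrays and a fixed fractional bandwidth. It is governed by the Fresnel length, its order does not depend on the rank, and it changes from $\eps K^{o(1)}$ to order $\sqrt\eps$ when the aperture reaches the forward direction.

Three questions remain open. For narrow bands, the two conditions of Corollary~\ref{cor:res} differ by a further factor $(\Delta_{res}/\lambda_c)^{1/4}$. Our lower bound concerns dense arrays, and does not exclude a smaller RIC for a well chosen sparse one. Finally, we have not tracked the dependence on $A$ outside the main term.

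\appendices
\section{Preliminary Estimates}\label{app:pre}
We write $e(x)=\ee^{2\pi\ii x}$, and $\theta_h$ for the polar angle of $h$. Thus $v(\theta)\cdot h=h_1+|h|\cos(\theta-\theta_h)$.

\subsubsection*{Van der Corput's estimates}
Let $f$ be real and smooth on an interval $I$. We use the following facts from \cite[Lemmas 4.2, 4.4, 4.8 and Theorems 5.9, 5.11, 5.13]{titch}.
\begin{itemize}
\item[(V1)] If $f'$ is monotone and $|f'|\ge y$, then $|\int_I\ee^{\ii f}|\lesssim1/y$. If $|f''|\ge y$, then $|\int_I\ee^{\ii f}|\lesssim y^{-1/2}$.
\item[(V2)] If $f'$ is monotone and $|f'|\le1/2$, then $\sum_{j\in I}e(f(j))=\int_Ie(f)+\mathcal O(1)$.
\item[(V3)] If $r\ge2$, $J=2^{r-1}$, $|I|\ge1$ and $y\le|f^{(r)}|\le by$, then
\[
\Big|\sum_{j\in I}e(f(j))\Big|\lesssim b^{2/J}|I|\,y^{1/(2J-2)}+|I|^{1-2/J}y^{-1/(2J-2)}.
\]
\end{itemize}

\subsubsection*{Stationary phase}
At each $\theta$, the first or the second derivative of $v(\theta)\cdot h$ has modulus at least $|h|/\sqrt2$. So (V1) gives, for every interval $I\subset[0,2\pi]$ and $x>0$,
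\begin{equation}\label{eq:unif}
\Big|\int_I\ee^{\ii xv(\theta)\cdot h}d\theta\Big|\lesssim(x|h|)^{-1/2}.
\end{equation}
Let $\chi(h)$ count the $\theta\in[0,A]$ with $\theta\equiv\theta_h\pmod{2\pi}$, where the endpoints have weight $\frac12$. Let $\zeta(h)$ be the least nonzero number among $|h|$, $|h_2|$ and $|h_1\sin A-h_2\cos A|$. Then for $h\ne0$,
\begin{equation}\label{eq:sp}
g_m(h)=\frac{\sqrt{2\pi}}{A\sqrt{\kappa_m|h|}}\Big[\chi(h)\ee^{\ii(\kappa_m\tau(h)-\pi/4)}+\chi(-h)\ee^{-\ii(\kappa_m\tau(-h)-\pi/4)}\Big]+\mathcal O\Big(\frac1{\kappa\zeta(h)}\Big).
\end{equation}
To see this, integrate in $u=\theta-\theta_h$. Move each endpoint that is not a multiple of $\pi$ to the nearest odd multiple of $\pi/2$. No stationary point is crossed and $|\sin u|$ increases along the way, so by (V1) the change is within the error term. The new range consists of $\mathcal O(1)$ quarter periods. To each we apply the classical formula
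\[
\int_0^{\pi/2}\ee^{\pm\ii x\cos u}du=\sqrt{\frac{\pi}{2x}}\,\ee^{\pm\ii(x-\pi/4)}+\mathcal O(1/x),\qquad x>0 .
\]
In particular, for $j\ge1$, with $\chi_0=\chi((1,0))$,
\begin{equation}\label{eq:axis}
g_m((j,0))=\frac{\sqrt{2\pi}}{A\sqrt{\kappa_mj}}\Big[\vartheta\,\ee^{\ii\pi/4}+\chi_0\,\ee^{\ii(2\kappa_mj-\pi/4)}\Big]+\mathcal O\Big(\frac1{\kappa j}\Big).
\end{equation}

\subsubsection*{Averages over the band}
If $|t|\le5n$, then $|wt/(2M)|\le\pi/2$. Summing a geometric series gives
\begin{equation}\label{eq:dir}
\av{\ee^{\ii\kappa_mt}}=\ee^{\ii\kappa t}D(t),\qquad D(t)=\frac{\sin(wt/2)}{M\sin(wt/(2M))},\qquad|D(t)|\le\min\Big(1,\frac\pi{w|t|}\Big).
\end{equation}
The same bound holds for the partial sums $M^{-1}\sum_{m\le M'}\ee^{\ii\kappa_mt}$ with $M'\le M$.

\subsubsection*{Mean values}
A bin of length $\ell$ meets at most $2+\ell/\ell'$ bins of length $\ell'$. By Cauchy--Schwarz,
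\begin{equation}\label{eq:bins}
\|a\|_{[\ell]}^2\le(2+\ell/\ell')\,\|a\|_{[\ell']}^2 .
\end{equation}
For summable $a$ and $U>0$ we also have
\begin{align}
\Big\langle\Big|\sum_{h\in\Gamma}a(h)\ee^{\ii\kappa_m\tau(h)}\Big|^2\Big\rangle&\lesssim\|a\|_{[1/w]}^2,\label{eq:mv1}\\
\frac1U\int_{-3U}^{3U}\Big|\sum_ha(h)e(t\tau(h))\Big|^2dt&\lesssim\|a\|_{[1/U]}^2,\label{eq:mv2}\\
\frac1U\int_{-U}^{U}\Big|\sum_ha(h)e(t\tau(h))\Big|^2dt&\gtrsim\|a\|_{[1/U]}^2\qquad\text{if }a\ge0.\label{eq:mv3}
\end{align}
For \eqref{eq:mv1}, extend the progression $\kappa_m$ to all $m\in\mathbb Z$, majorize the indicator of $[1,M]$ by $2(1-|m-1|/(2M))_+$, and expand the square. A pair with $\tau(h)-\tau(h')=x$ has $|x|\le5n$, and receives a coefficient of modulus
\[
\Big(\frac{\sin wx}{M\sin(wx/(2M))}\Big)^2\lesssim(1+w|x|)^{-2}.
\]
If $b_j$ is the sum of $|a|$ over the $j$-th bin, the total is $\lesssim\sum_{j,j'}b_jb_{j'}(1+|j-j'|)^{-2}\lesssim\sum_jb_j^2$. The proof of \eqref{eq:mv2} is the same, with the weight $2(1-|t|/(6U))_+$. For \eqref{eq:mv3}, use the minorant $(1-2|t|/U)_+$. Its Fourier transform is non-negative, and is $\gtrsim U$ on $[-1/U,1/U]$.

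\section{Proof of Lemma~\ref{lem:red}}\label{app:red}
Let $G_m=N^{-1}\sum_i\bL_i^m(\bL_i^m)^H$, $\bar G=\av{G_m}$ and $H_m^N=G_m-I$. The entries of $G_m$ are $g_m^N(k-k')$, where
\[
g_m^N(h)=\frac1N\sum_i\ee^{\ii\kappa_mv(\theta_i)\cdot h}.
\]
Define $s_m^N$, $\bar H^N$ and $V^N$ by using $g_m^N$ in place of $g_m$.

\emph{Step 1: restoring the auto-correlations.} For Hermitian $X$ put
\[
Q=\av{\tr(G_mXG_mX)},\qquad Q_0=\Big\langle\frac1N\sum_i|(\bL_i^m)^HX\bL_i^m|^2\Big\rangle .
\]
Since $\sum_{i,j}|(\bL_i^m)^HX\bL_j^m|^2=N^2\tr(G_mXG_mX)$, and the summand is symmetric in $i$ and $j$,
\[
\|\cF(X)\|^2=Q+\frac{Q-Q_0}{N-1}.
\]
Both $Q$ and $Q_0$ lie in $[0,K\tr(\bar GX^2)]$, because $\|G_m\|\le K$ and $\|\bL_i^m\|^2=K$. Hence
\begin{equation}\label{eq:diag}
\big|\|\cF(X)\|^2-Q\big|\le\frac{2K}N\tr(\bar GX^2).
\end{equation}
Moreover,
\begin{equation}\label{eq:Q}
Q=\|X\|_F^2+2\tr(\bar H^NX^2)+\av{\tr(H_m^NXH_m^NX)}.
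\end{equation}

\emph{Step 2: the quadratic term.} Let $u_\xi=[\ee^{-\ii\xi\cdot k}]_k$, and let $d\xi$ be the uniform probability measure on $[0,2\pi]^2$. Then $I=\int u_\xi u_\xi^Hd\xi$ and $H_m^N=\int s_m^N(\xi)u_\xi u_\xi^Hd\xi$. It follows that $\|\bar H^N\|\le\sqrt{V^N}$ and
\[
\big|\av{\tr(H_m^NXH_m^NX)}\big|=\Big|\iint\av{s_m^N(\xi)s_m^N(\xi')}|u_\xi^HXu_{\xi'}|^2d\xi\,d\xi'\Big|\le V^N\|X\|_F^2 .
\]
This bound does not involve the rank of $X$. Since $K/N\le E_N\le1$, we obtain
\begin{equation}\label{eq:expand}
\|\cF(X)\|^2-\|X\|_F^2=2\tr(\bar H^NX^2)+\mathcal O(V^N+E_N)\|X\|_F^2 .
\end{equation}
Over $\|X\|_F=1$, the maximum of $|\tr(\bar H^NX^2)|$ is $\|\bar H^N\|$, and it is attained at a rank-1 PSD matrix. Over real rank-1 PSD matrices the maximum is $\|\re\bar H^N\|$.

\emph{Step 3: from sums to integrals.} We claim that
\begin{equation}\label{eq:disc}
|g_m^N(h)-g_m(h)|\lesssim E_N/K\qquad(h\in\Gamma).
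\end{equation}
Put $x=\kappa_m|h|<3\kappa n$ and $f(j)=\frac x{2\pi}\cos(Aj/N-\theta_h)$. If $xA\le\pi N$, then $|f'|\le1/2$. Applying (V2) on the $\mathcal O(1)$ intervals where $f'$ is monotone bounds the difference by $\mathcal O(1/N)$. This covers all $h\in\Gamma$ when $N\ge A\kappa n$.

Otherwise $N/2<x<3N^q$, and we may assume $N\ge9$. Then $|g_m(h)|\lesssim N^{-1/2}$ by \eqref{eq:unif}. Choose $r\in\{2,\dots,q+1\}$ with $N^{-3/2}\le xN^{-r}<N^{-1/2}$, and set $J=2^{r-1}$ and $\nu=N^{-1/(8J)}$. The derivative $f^{(r)}$ is a sinusoid of amplitude $\asymp xN^{-r}$. Discard the $\mathcal O(\nu N)$ indices where its modulus is below $\nu$ times the amplitude. On the remaining $\mathcal O(1)$ intervals apply (V3) with $b=1/\nu$. This yields
\[
|g_m^N(h)|\lesssim\nu+\nu^{-1}\big(N^{-1/(4J-4)}+N^{-2/J+3/(4J-4)}\big)\lesssim\nu+\nu^{-1}N^{-1/(4J)}\lesssim\nu .
\]
Since $J\le2^q$, \eqref{eq:disc} follows.

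The norm of a matrix $[a(k-k')]$ is at most $\sum_h|a(h)|$, and $|\Gamma|\le4K$. So \eqref{eq:disc} gives $\|\bar H^N-\bar H\|\lesssim E_N$ and $V^N\lesssim V+E_N^2$. Together with \eqref{eq:expand}, this proves the lemma.\qed

\section{Proof of Lemma~\ref{lem:gwf}}\label{app:gwf}
By homogeneity, let $\|\brho\|=1$. The operator $\mathcal E=\cF^*\cF-\mathrm{Id}$ has norm at most $0.1$ for the Frobenius norm. Thus $\cF^*(\mathbf d)=\brho\brho^H+W$ with $\|W\|\le0.1$, and $\sigma_0\in[0.9,1.1]$. Projecting the eigenvalue equation onto $\brho^\perp$ shows that $a=|\brho^Hu_0|$ satisfies $1-a^2\le1/81$. The squared initial distance is
\[
(\sqrt{\sigma_0}-a)^2+1-a^2\le0.056^2+1/81<1/64 .
\]

Suppose that, after a rotation of $\brho$, we have $\brho_l=\brho+z$ with $\brho^Hz$ real and $r=\|z\|\le1/8$. Then
\[
(\brho_l\brho_l^H-\brho\brho^H)\brho_l=(I+\brho\brho^H)z+(2\brho^Hz+r^2)z+r^2\brho .
\]
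The last two terms have total norm at most $3r^2+r^3$. The contribution of $\mathcal E$ to the gradient has norm at most $0.1(2r+r^2)(1+r)$. The sum of these two bounds is at most $2r/3$. The step size $\nu=1/(2\sigma_0)$ lies in $[5/11,5/9]$, so $\|I-\nu(I+\brho\brho^H)\|\le1-\nu$. Therefore $\|\brho_{l+1}-\brho\|\le(1-\nu/3)r\le0.85\,r$.\qed

\section{Proof of Proposition~\ref{prop:asym}}\label{app:asym}
The upper bound follows from Theorem~\ref{thm:main}(a), whose proof does not use the proposition. For the lower bound, $V$ and $E_N$ are $o(\kappa^{-1/2})$ by \eqref{eq:unif} and \eqref{eq:EN}. By Lemma~\ref{lem:red}, it suffices to find a real unit vector $\brho$ with
\[
\limsup_{\kappa\to\infty}\sqrt\kappa\,\brho^T\bar H\brho\gtrsim\sqrt{n(1+\beta)}.
\]

Let $\gamma\le1/2$ be a small constant and $b=\lceil\gamma\sqrt\beta\,\rceil$. Then $b\le n$, since $nw\ge1$. Let $\brho$ be the normalized indicator of $\{k:k_2<b\}$. Its autocorrelation is $a(h)=(1-|h_1|/n)(1-|h_2|/b)_+$. By Dirichlet's simultaneous approximation theorem, there is a sequence $\kappa\to\infty$ along which $\ee^{\ii\kappa\tau(h)}\to1$ for all $h\in\Gamma$. Along it, \eqref{eq:sp} and \eqref{eq:dir} give
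\[
\sqrt\kappa\,\brho^T\bar H\brho\longrightarrow\frac{2\sqrt\pi}A\sum_{h\in\Gamma}a(h)\chi(h)|h|^{-1/2}D(\tau(h)).
\]
Only $|h_2|<\gamma\sqrt\beta$ contributes. We split the sum according to $h_1$.
\begin{itemize}
\item If $h_1\le-\gamma^2n$, then $\tau(h)=h_2^2/(|h|+|h_1|)\le1/(2w)$, so $D(\tau(h))\ge1/2$. These terms are non-negative. Those with $h_2\ge0$ have $\chi(h)\ge1/2$, because $A\ge\pi$. The range $n/4\le-h_1\le n/2$ then contributes at least $cb\sqrt n$, with $c$ independent of $\gamma$.
\item The terms with $|h_1|<\gamma^2n$ contribute $\mathcal O(b(1+\gamma\sqrt n))$.
\item The terms with $h_1\ge\gamma^2n$ contribute $\mathcal O(b\sqrt n/(\gamma^2nw))$, by \eqref{eq:dir}.
\end{itemize}
Choose $\gamma$ small and then $C$ large. The sum is $\gtrsim b\sqrt n\gtrsim\sqrt{n(1+\beta)}$.\qed

\section{Proof of Lemma~\ref{lem:count}}\label{app:count}
All constants in this appendix are absolute. Define the non-decreasing function
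\[
p(R)=\sup_{1\le r\le R}r^{-2}\,\|\mathbf 1_{|h|\le r}\|_{[1/r]}^2\ \ge1 .
\]
Split $0<|h|\le R$ into shells $r/2<|h|\le r$ with $r=2^{-j}R\ge1$. The triangle inequality and \eqref{eq:bins} give
\begin{equation}\label{eq:weighted}
\big\||h|^{-1/2}\mathbf 1_{0<|h|\le R}\big\|_{[\ell]}\lesssim\sum_r\sqrt{r(1+\ell r)p(R)}\lesssim\sqrt{R(1+\ell R)p(R)} .
\end{equation}
It remains to prove $p(R)\le\exp(C\sqrt{\log2R})$. The dual problem counts lattice points near the circle $\{tv(\theta)\}$, which has center $(t,0)$ and radius $t$. Put
\[
P_t(z)=|z|^2-2tz_1=|z-(t,0)|^2-t^2,\qquad Z(t,\gamma)=\#\{z\in\mathbb Z^2:|P_t(z)|\le\gamma\}.
\]

\emph{Step 1: thick annuli.} We claim that for $U\ge2$ and $\gamma\ge1$,
\begin{equation}\label{eq:thick}
\int_{U/2}^{3U}Z(t,\gamma)^2dt\lesssim\gamma^2Up(U).
\end{equation}
If $\gamma>U$, the region $|P_t|\le\gamma$ is an annulus or a disc with area and perimeter $\mathcal O(\gamma)$. Then $Z\lesssim\gamma$, which suffices.

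Let $\gamma\le U$ and $Y=U/\gamma\ge1$. Fix an even Schwartz function $\psi\ge0$ on $\mathbb R^2$ with $\psi\ge1$ on $|x|\le3$ and with $\hat\psi$ supported in the unit disc. A point $z$ counted by $Z(t,\gamma)$ lies within $\gamma/t\le2/Y$ of the circle. Hence $|z-tv(\theta)|\le3/Y$ on an interval of $\theta$ of length $2/(tY)$. By Poisson summation,
\[
Z(t,\gamma)\lesssim\frac{UY}{2\pi}\sum_z\int_0^{2\pi}\psi\big(Y(z-tv(\theta))\big)d\theta
=\gamma\sum_h\hat\psi(h/Y)\,e(-th_1)J_0(2\pi t|h|).
\]
Insert $J_0(x)=\sqrt{2/(\pi x)}\cos(x-\pi/4)+\mathcal O(x^{-3/2})$ and use the symmetry $h\mapsto-h$. This gives
\[
Z(t,\gamma)\lesssim\gamma+\frac{\gamma}{\sqrt U}\Big|\sum_{0<|h|\le U}\hat\psi(h/Y)|h|^{-1/2}e(t\tau(h))\Big| .
\]
Now \eqref{eq:mv2} and \eqref{eq:weighted} yield \eqref{eq:thick}.

\emph{Step 2: thin annuli.} We claim that for $U\ge2$ and $0<\gamma<1$,
\begin{equation}\label{eq:thin}
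\int_U^{2U}Z(t,\gamma)^2dt\lesssim U+\gamma Up(U).
\end{equation}
The only point counted with $z_1=0$ is the origin, which accounts for the term $U$. For $z,z'$ with $z_1z_1'\ne0$, let $I$ be the set of $t\in[U,2U]$ with $|P_t(z)|,|P_t(z')|\le\gamma$. Since $P_t$ is affine in $t$, this is an interval of length at most $\gamma$. If it is not empty, dilate it by the factor $1/\gamma$ about one of its points. The image lies in $[U/2,3U]$, and on it $|P_t(z)|,|P_t(z')|\le\gamma+2\le3$. Summing over pairs gives
\[
\sum_{z,z'}|I|\le\gamma\int_{U/2}^{3U}Z(t,3)^2dt,
\]
so \eqref{eq:thin} follows from \eqref{eq:thick}.

\emph{Step 3: return to the original problem.} For $R\ge2$ let $S(t)=\sum_h\ee^{-2\pi|h|/R}e(t\tau(h))$. Poisson summation for the Poisson kernel reads
\[
\sum_{h\in\mathbb Z^2}\ee^{-2\pi s|h|}e(\xi\cdot h)=\frac s{2\pi}\sum_{z\in\mathbb Z^2}\big(s^2+|z-\xi|^2\big)^{-3/2}.
\]
It holds for $s>0$, and by analytic continuation for $\re s>0$. Take $s=1/R-\ii t$ and $\xi=(t,0)$. Then $s^2+|z-\xi|^2=P_t(z)+R^{-2}-2\ii t/R$, so
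\begin{equation}\label{eq:S}
|S(t)|\lesssim t\sum_z\big(|P_t(z)|+t/R\big)^{-3/2}\qquad(t\ge1/R).
\end{equation}

Suppose $1/R\le t\le2$. The term $z=0$ is $R^{3/2}t^{-1/2}$, and none of the $\mathcal O(1)$ terms with $|z|<4t$ is larger. The other terms have $P_t(z)\ge|z|^2/2$ and sum to $\mathcal O(1)$. For $0\le t\le1/R$ we use $|S|\lesssim R^2$. Therefore
\begin{equation}\label{eq:small}
\int_0^2|S(t)|^2dt\lesssim R^3\log2R .
\end{equation}

Suppose $2\le U\le R$ and $t\in[U,2U]$. Then \eqref{eq:S} gives $|S(t)|\lesssim U\sum_\gamma\gamma^{-3/2}Z(t,\gamma)$, where $\gamma$ runs over $2^jU/R$ for $j\ge0$. By Minkowski's inequality, \eqref{eq:thick} and \eqref{eq:thin},
\[
\Big(\int_U^{2U}|S|^2\Big)^{1/2}\lesssim U^{3/2}\sum_\gamma\Big[\gamma^{-3/2}+(\gamma^{-1}+\gamma^{-1/2})\sqrt{p(U)}\Big]
\lesssim R^{3/2}+R\sqrt{Up(U)} .
\]
Let $2\le T\le R$. Square the last bound, sum over $U=2,4,8,\ldots\le T$, and add \eqref{eq:small}. Since $|S|$ is even, \eqref{eq:bins} and \eqref{eq:mv3} give
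\begin{equation}\label{eq:rec}
\|\mathbf 1_{|h|\le R}\|_{[1/R]}^2\lesssim\|\mathbf 1_{|h|\le R}\|_{[1/T]}^2\lesssim\frac1T\int_0^T|S|^2\lesssim R^2\Big(\frac RT\log2R+p(T)\Big).
\end{equation}

\emph{Step 4: iteration.} Fix $R_0\ge2$ and $b=\exp\sqrt{\log2R_0}$. Apply \eqref{eq:rec} at each radius $r\in[2,R]$ with $T=\max(2,r/b)$. For $2\le R\le R_0$ we get
\[
p(R)\le C\big(b\log2R_0+p(\max(2,R/b))\big).
\]
Starting from $R_0$, the argument reaches $2$ after at most $1+\sqrt{\log2R_0}$ steps, and $p(2)=\mathcal O(1)$. Hence $p(R_0)\le\exp(C'\sqrt{\log2R_0})$.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{The Variance}
Assume $\eps\le1$. The points $h\in\Gamma$ with $\zeta(h)<1$ lie within distance $1$ of a line through the origin. By \eqref{eq:unif}, they contribute $\mathcal O(\sqrt\eps)$ to $s_m$. A strip of unit width contains $\mathcal O(n)$ points of $\Gamma$, so the sum of $1/\zeta(h)$ over the other points is $\mathcal O(n\log2n)$. Thus \eqref{eq:sp} gives
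\[
s_m(\xi)=\frac{2\sqrt{2\pi}}{A\sqrt{\kappa_m}}\re\sum_{h\in\Gamma,\ \zeta(h)\ge1}\frac{\chi(h)\ee^{\ii(\xi\cdot h-\pi/4)}}{|h|^{1/2}}\,\ee^{\ii\kappa_m\tau(h)}+\mathcal O\big(\sqrt\eps+\eps\log2n\big).
\]
Apply \eqref{eq:mv1}, and then Lemma~\ref{lem:count} with $R=2n$ and $\ell=1/w$. The resulting bound is uniform in $\xi$, so
\begin{equation}\label{eq:V}
V\lesssim\Lambda\eps(1+\beta).
\end{equation}

\subsection{The Mean, and Parts (a) and (b)}
Fix $h\in\Gamma$ and write $t(\theta)=v(\theta)\cdot h$. Suppose $a,b>0$ are such that $|t'(\theta)|\ge b$ whenever $\theta\in[0,A]$ and $|t(\theta)|\le a$. We claim that
\begin{equation}\label{eq:mean}
|\av{g_m(h)}|\lesssim\frac1{\sqrt{\kappa|h|}}\min\Big(1,\frac1{wa}\Big)+\frac1{\kappa b}.
\end{equation}
By \eqref{eq:unif}, we only need the bound with $1/(wa)$. Divide $[0,A]$ into $\mathcal O(1)$ intervals on which $t$ and $t'$ are monotone and either $|t|\le a$ or $|t|>a$. On an interval of the first kind, (V1) gives $\mathcal O(1/(\kappa b))$ for each $m$. On one of the second kind, the averaged integrand is
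\[
\frac{\ee^{\ii(\kappa+w/2)t}-\ee^{\ii(\kappa-w/2)t}}{2\ii M\sin(wt/(2M))}.
\]
The factor $1/(M\sin(wt/(2M)))$ is monotone in $\theta$ and is $\mathcal O(1/(wa))$. Integration by parts and \eqref{eq:unif} complete the proof of \eqref{eq:mean}.

\emph{Part (b).} If $A<\pi$, then $\det(v,v')=1+\cos\theta\ge1+\cos A>0$ on $[0,A]$. Hence $|t|+|t'|\gtrsim|h|$, and we may take $a=b=c|h|$. Summing \eqref{eq:mean} gives
\[
\|\bar H\|\lesssim\sum_{h\in\Gamma}\Big(\frac1{w\sqrt\kappa\,|h|^{3/2}}+\frac1{\kappa|h|}\Big)\lesssim\frac{\sqrt\eps}w+\eps .
\]
Part (b) now follows from \eqref{eq:V} and Lemma~\ref{lem:red}.

\emph{Part (a).} Let $A$ be arbitrary. We have $(t')^2=h_2^2+2h_1t-t^2$. For $h_2\ne0$ we may therefore take $a=h_2^2/(4|h|)$ and $b=|h_2|/2$. Since $\sum_{y\ge1}\min(1,\beta/y^2)\lesssim\sqrt\beta$,
\[
\sum_{h\in\Gamma,\ h_2\ne0}|\av{g_m(h)}|\lesssim\sum_{|h_1|<n}\ \sum_{y=1}^{n}\Big(\frac{\min(1,\beta/y^2)}{\sqrt{\kappa(1+|h_1|)}}+\frac1{\kappa y}\Big)\lesssim\sqrt{\eps\beta}+\eps\log2n .
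\]
For $h_2=0$ we use \eqref{eq:axis}. Summation by parts and \eqref{eq:dir} give
\[
\big|\av{\kappa_m^{-1/2}\ee^{2\ii\kappa_mj}}\big|\lesssim\kappa^{-1/2}\min\big(1,(wj)^{-1}\big)\le(\kappa wj)^{-1/2}.
\]
So the oscillating terms of \eqref{eq:axis} sum to $\mathcal O((\kappa w)^{-1/2}\log2n)=\mathcal O(\sqrt{\eps\beta})$. Its error terms sum to $\mathcal O(\eps)$.

Let $T_n$ be the $n\times n$ matrix with zero diagonal and off-diagonal entries $(1+\ii\sgn(j-j'))|j-j'|^{-1/2}$. We have shown that
\begin{equation}\label{eq:Hbar}
\Big\|\bar H-\frac{\sqrt\pi\,\vartheta}A\av{\kappa_m^{-1/2}}\,T_n\otimes I_n\Big\|\lesssim\sqrt{\eps\beta}+\eps\log2n .
\end{equation}
On $L^2[0,n]$, the kernel $(1+\ii\sgn(x-y))|x-y|^{-1/2}$ defines an operator of norm $\mu_{\mathbb C}\sqrt n$. The step kernel $(T_n)_{\lfloor x\rfloor,\lfloor y\rfloor}$ defines one of norm $\|T_n\|$. The two kernels differ by $\mathcal O(\min(|x-y|^{-1/2},|x-y|^{-3/2}))$, which is integrable in $x-y$. Schur's test gives
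\[
\|T_n\|=\mu_{\mathbb C}\sqrt n+\mathcal O(1),\qquad\text{and likewise}\qquad\|\re T_n\|=\mu_{\mathbb R}\sqrt n+\mathcal O(1).
\]
Insert these, \eqref{eq:Hbar} and \eqref{eq:V} into Lemma~\ref{lem:red}. The $\mathcal O(1)$ terms contribute $\mathcal O(\kappa^{-1/2})=\mathcal O(\sqrt{\eps/n})$. Since $2\sqrt{\pi n/\kappa_m}=\sqrt{2\lambda_mL/\cos\phi}\,/\Delta$, we obtain \eqref{eq:main}.

\subsection{Part (c)}
\emph{The bound $\dR\gtrsim\eps$.} For real $\brho\ne0$, \eqref{eq:diag} and \eqref{eq:Q} give
\[
\dR\|\brho\|^2\ge2\brho^T\bar H^N\brho+\frac{\av{(\brho^TH_m^N\brho)^2}}{\|\brho\|^2}-\frac{2K}N\brho^T\bar G\brho .
\]
Take $\rho_k=(\sqrt2/n)\cos(\xi\cdot k+\alpha)$, with $(\xi,\alpha)$ uniform on $[0,2\pi]^3$. Then $\|\brho\|^2\le2$ and $\mathbb E\,\brho\brho^T=I/K$. Since $\tr\bar H^N=0$ and $\tr\bar G=K$, taking expectations gives
\[
\dR\ge\tfrac12\av{\mathbb E(\brho^TH_m^N\brho)^2}-2K/N .
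\]
The mean of $\brho^TH_m^N\brho$ over $\alpha$ is $\sum_{h\in\Gamma}a(h)\re(g_m^N(h))\,\ee^{\ii\xi\cdot h}$, where $a(h)=(1-|h_1|/n)(1-|h_2|/n)$. By Jensen's inequality and Parseval's identity,
\begin{equation}\label{eq:low}
\dR\ge\frac12\sum_{h\in\Gamma}a(h)^2\av{(\re g_m^N(h))^2}-\frac{2K}N .
\end{equation}

Fix a closed interval $\Theta\subset(0,\min(A,\pi/2))$ of positive length that does not contain $A-\pi$. Consider the $h$ with $\theta_h\in\Theta$ and $n/4\le|h|\le n/2$. For $n\ge C$ there are $\gtrsim n^2$ of them, and each has $a(h)\ge1/4$, $\chi(h)=1$ and $\zeta(h)\gtrsim n$. By \eqref{eq:sp} and \eqref{eq:disc},
\[
\re g_m^N(h)=\frac{\sqrt{2\pi}}{A\sqrt{\kappa_m|h|}}\Big[\cos\big(\kappa_m\tau(h)-\tfrac\pi4\big)+\chi(-h)\cos\big(\kappa_m\tau(-h)-\tfrac\pi4\big)\Big]+\mathcal O\Big(\frac1{\kappa n}\Big).
\]
The square of the bracket is $(1+\chi(-h)^2)/2$ plus sinusoids in $\kappa_m$ with rates $2\tau(h)$, $2\tau(-h)$, $2|h|$ and $2h_1$. All four rates lie in $[cn,2n]$. By \eqref{eq:dir}, the mean square of the bracket is at least $1/2-\mathcal O(1/(nw))$. Since $\kappa n\ge nw\ge C$, it follows that $\av{(\re g_m^N(h))^2}\gtrsim1/(\kappa n)$. The sum in \eqref{eq:low} is thus $\gtrsim\eps$, while $2K/N\le2\eps/C$. Hence $\dR\gtrsim\eps$ for large $C$.

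\emph{The bound $\dR\gtrsim\sqrt\eps$ for $A\ge\pi$.} By the previous bound, we may assume $\eps\le1$. We first show that, uniformly in $y\in\mathbb R$,
\begin{equation}\label{eq:fejer}
\sum_{j=1}^{n-1}\Big(1-\frac jn\Big)\frac{\cos(jy-\pi/4)}{\sqrt j}\ge-\mathcal O(\log2n).
\end{equation}
The Fej\'er kernel $\sum_{|j|<n}(1-|j|/n)\ee^{\ii j(y-x)}$ is non-negative. Integrate it against $x^{-1/2}$ on $[0,2\pi]$, and use
\[
\int_0^{2\pi}x^{-1/2}\ee^{-\ii jx}dx=\sqrt{\pi/j}\,\ee^{-\ii\pi/4}+\mathcal O(1/j)\qquad(j\ge1).
\]
This gives \eqref{eq:fejer}.

Let $\brho$ be the normalized indicator of the row $k_2=0$. By \eqref{eq:axis}, \eqref{eq:disc} and \eqref{eq:fejer}, for every $m$ and $n\ge C$,
\[
\brho^TH_m^N\brho=2\sum_{j=1}^{n-1}\Big(1-\frac jn\Big)\re g_m^N((j,0))\ge\frac{c\sqrt n-\mathcal O(\log2n)}{\sqrt\kappa}\ge c_1\sqrt\eps ,
\]
where $c_1>0$ depends only on $A$. Thus $Y=\brho^T\bar G\brho\ge1+c_1\sqrt\eps$. For large $C$ we also have $2K/N\le2\eps/C\le c_1\sqrt\eps$. Finally $Q=\av{(\brho^TG_m\brho)^2}\ge Y^2$, so \eqref{eq:diag} yields
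\[
\|\cF(\brho\brho^T)\|^2\ge Y\,(Y-2K/N)\ge Y\ge1+c_1\sqrt\eps .
\]
Hence $\dR\ge c_1\sqrt\eps$.\qed

\end{document}
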